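# THE MEMORY NEEDED BY A FIXED GRAPH ATTENTION NETWORK TO SIMULATE SUM AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory node reveals neighborhood sizes to a graph neural network (GNN) that averages its messages. On graphs of bounded size, this lets attention distinguish whatever sum aggregation distinguishes. In this paper, we determine, up to a polynomial, how much memory a fixed network needs to use this information as the graphs grow. We consider networks with a fixed architecture, bounded weights, and piecewise affine attention scores, as in GAT and GATv2. They have $M$ memory nodes whose embeddings have entries of magnitude at most $R$. We prove that comparing the numbers of two-step walks to red and to blue nodes, on forests with at most $N$ nodes, requires $Me^R\ge N^c$. Here $c>0$ depends only on the architecture and the weight bound. The bound allows exact real arithmetic and arbitrarily small margins. Conversely, for every $\varepsilon>0$ and every sum-aggregation ReLU classifier with rational weights, one fixed attention network with two more layers reproduces the classifier for all large $N$. It needs only a suitable memory within any budget $Me^R\ge N^\varepsilon$.

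## 1 INTRODUCTION

Many widely used GNNs, including GAT (Veličković et al., 2018), update a node from a weighted average of its neighbors. An average does not change when all multiplicities are scaled, so it is less informative than a sum (Xu et al., 2019). The paper *Memory-Augmented Design of Graph Neural Networks*, cited below as MAD, repairs this by joining $M\ll N$ memory nodes with learnable embeddings to all $N$ nodes of the graph. A memory node occurs exactly once in each neighborhood, so its share of the average reveals the neighborhood's size. Lemma 1 of MAD deduces that one memory node makes aggregation injective on multisets of bounded size. Its experiments find little difference between 1 and 17 memory nodes.

Injectivity leaves open whether a network of fixed size can use the recovered information. A node of degree $\Delta$ receives a signal of order $1/\Delta$, whereas turning an average into a sum calls for multiplication by $\Delta$. It is known that averaging networks cannot output unbounded sums (Rosenbluth et al., 2023; 2024). A classifier, however, only needs a sign, and may compute at an arbitrarily small scale. Sälzer et al. (2026) use this freedom to check global polynomial counting constraints with means and a marked node.

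In this paper, we ask how much memory a fixed attention network needs to reproduce the decisions of sum aggregation. We measure memory by its *capacity* $K=Me^R$, where $R$ bounds the entries of the memory embeddings. Our contributions are as follows:

- We prove $K\ge N^{\Omega(1)}$ for a classifier that two linear sum layers compute. This holds for every fixed architecture with bounded weights, piecewise affine scores, and ReLU, ELU or sigmoid updates. With bounded embeddings, no $N^{o(1)}$ memory nodes suffice.
- We show that the polynomial form of the bound is optimal. For every $\varepsilon>0$, capacity $N^\varepsilon$ lets a fixed network simulate any given rational ReLU sum classifier. The capacity may consist of $N^\varepsilon$ memory nodes with bounded entries, or of one memory node with an entry of size $\varepsilon\ln N$.

## 2 REPRESENTATION LIMITS OF MEMORY AUGMENTED ATTENTION

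Let $G=(V,E)$ be a simple undirected graph and $\mathcal N_v$ the set of neighbors of $v$. Node features $X_v\in\mathbb R^d$ are one-hot encodings of a fixed finite set of colors, padded with zeros. A *memory* is a set $V_{\mathcal M}$ of $M\ge1$ further nodes with embeddings $\mathbf m_j\in\mathbb R^d$. We put

$$R=\max\{1,\max_j\|\mathbf m_j\|_\infty\},\qquad K=Me^R .$$

For a parameter $\mu>0$, define

$$\pi_{ij}=\begin{cases}1,& i\in V,\ j\in\mathcal N_i\cup\{i\},\\ \mu/M,& i\in V,\ j\in V_{\mathcal M},\\ 1,& i\in V_{\mathcal M},\ j\in V\cup\{i\},\\ 0,&\text{otherwise.}\end{cases}$$

**Definition 1.** A *memory augmented attention network* has $L$ layers with $H$ heads each. The initial states $h_i^{(0)}\in\mathbb R^d$ are the features and the memory embeddings. A head with score function $\beta$ returns

$$o_i=\frac{\sum_j\pi_{ij}\,e^{\beta(h_i^{(l)},h_j^{(l)})}\,h_j^{(l)}}{\sum_j\pi_{ij}\,e^{\beta(h_i^{(l)},h_j^{(l)})}},\tag{1}$$

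and the layer sets $h_i^{(l+1)}=\mathsf{COMBINE}^{(l)}(h_i^{(l)},o_{i,1},\dots,o_{i,H})$. Each score function is a feed-forward network of linear and ReLU units. Each $\mathsf{COMBINE}^{(l)}$ is a feed-forward network of linear, ReLU, ELU and sigmoid units. A node $v\in V$ is labeled 1 exactly when the first coordinate of $h_v^{(L)}$ is positive. The *architecture* consists of $L,d,H$ and the shapes of these feed-forward networks.

The scores include those of mean aggregation ($\beta=0$), GAT (LeakyReLU of a linear form) and GATv2 (Brody et al., 2022). Taking $\mu=M$ gives the plain augmentation of MAD. Taking $\mu=(1-\lambda)/\lambda$ covers its MemGAT model with balancing parameter $\lambda$ and without diffusion edge weights.

**Definition 2.** On graphs with red, blue and white nodes, the *two-hop majority* labels $v$ by 1 exactly when more walks of length two from $v$ end in a red node than in a blue node.

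Equivalently, the label is 1 when $(A^2s)_v>0$, where $A$ is the adjacency matrix and $s$ encodes the three colors as $1,-1,0$. Two linear sum layers therefore compute it on all graphs. Its one-hop version needs only one mean layer.

**Theorem 1.** *For every architecture and every $W\ge1$ there is $c>0$ with the following property. Suppose a network has this architecture, all its weights and biases lie in $[-W,W]$, and $\mu\le WM$. If, with some memory, it computes the two-hop majority on all forests with at most $N$ nodes, then*

$$Me^R\ge N^c .$$

*The weights, $\mu$ and the memory may all depend on $N$.*

The proof is in appendix A.2. We place many trees of height two in one forest, so that they all read the same memory. We then treat the numbers of leaves as real variables. The geometry of the decision boundary forces some linear combination of the messages from a child with $a$ leaves to have derivative close to 1 at several values of $a$.

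If $K$ is small, however, that combination extends holomorphically in $x=1/a$ to $x=0$, where its derivative with respect to $a$ vanishes. A coefficient inequality from complex analysis shows that these two behaviors are incompatible. Additional memory nodes create only polynomially many analytic pieces and do not increase the complexity of any one piece.

**Remark 1.** The obstruction is not a collision of embeddings. Consider the trees of the proof, with $\mu$ rational and one memory node. A fixed network can deliver to the root a known multiple of $\sum_i\exp(1/(a_i+2+\mu))$, separately for each leaf color, where the $a_i$ are the leaf counts of its children. By the Lindemann–Weierstrass theorem, these numbers determine the multisets of counts, and hence the label (compare Khalife & Basu, 2023). Theorem 1 says that the network cannot decode them.

**Remark 2.** The proof uses the writing step only to bound the memory states by $O(R)$. It therefore applies to any writing mechanism that obeys such a bound, even one that inspects the whole graph.

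## 3 OUR CONSTRUCTION

### 3.1 TWO DESIGNS FOR RECOVERING THE DEGREE

Write $D_v=|\mathcal N_v|+1+\mu$. A head with $\beta=0$ divides by $D_v$, and our aim is to undo this division. A *budget* is a pair $M_0,R_0\ge1$. A memory is *within* the budget if $M\le M_0$ and $R\le R_0$.

**Lemma 1.** *Fix $\varepsilon,\mu>0$ and an integer $r\ge1$. There is a two-layer network with GAT scores and linear, ReLU and ELU units such that the following holds for all large $N$. For every budget with $M_0e^{R_0}\ge N^\varepsilon$, there are a memory within the budget and a number $0<\Gamma\le N^{-r-1}$ with which every node $v$ of every graph with at most $N$ nodes computes*

$$\widehat D_v=\Gamma D_v\,(1+O(N^{-r})),\qquad \widehat\Gamma_v=\Gamma\,(1+O(N^{-r})).$$

**One heavy memory node** An entry of logarithmic size gives a memory node polynomially large attention weight. The denominator of equation 1 is then almost independent of the degree.

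**Many light memory nodes** The kink of the LeakyReLU score lets each memory node supply one knot of a spline. A spline with $N^\varepsilon$ knots approximates a negative power of $1/D_v$ only coarsely. A fixed polynomial then raises the accuracy to $N^{-r}$.

### 3.2 SIMULATING SUM AGGREGATION

A *rational sum classifier* with $T$ layers starts from $s_v^{(0)}=X_v$ and sets

$$s_v^{(t+1)}=f_t\Big(s_v^{(t)},\sum_{u\in\mathcal N_v}s_u^{(t)}\Big),$$

where each $f_t$ is a ReLU network with rational parameters. It labels $v$ by 1 exactly when the first coordinate of $s_v^{(T)}$ is positive.

**Theorem 2.** *Fix a rational sum classifier with $T$ layers, and $\varepsilon,\mu>0$. There is one memory augmented attention network with $T+2$ layers, GAT scores, and linear, ReLU and ELU units such that the following holds for all large $N$. Every budget with $M_0e^{R_0}\ge N^\varepsilon$ contains a memory with which the network agrees with the classifier at every node of every graph with at most $N$ nodes.*

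Only the memory depends on $N$. In particular, the exponent $c$ in theorem 1 cannot be an absolute constant. Together, the two theorems give a threshold.

**Corollary 1.** *Fix $\mu>0$ and budgets $(M_0(N),R_0(N))$. Call a classifier attainable if one fixed network computes it on all graphs with at most $N$ nodes, for every large $N$, using some memory within the $N$th budget. The following are equivalent:*

*(i) the two-hop majority is attainable;*

*(ii) every rational sum classifier is attainable;*

*(iii) $\ln M_0(N)+R_0(N)=\Omega(\ln N)$.*

The proofs are in appendix A.3.

## 4 OTHER RELATED WORK

Schönherr & Lutz (2025) characterize mean aggregation without memory in terms of modal logic. Their limitations use invariance under replicating nodes, which a memory node destroys. Sälzer et al. (2026) prove positive results for mean networks with global readout when the node being classified is marked. In our setting, all nodes are classified in one pass. Khalife & Basu (2023) find collisions on trees of height two for bounded-size piecewise polynomial GNNs, and show that exponential activations avoid them. Khalife & Tonelli-Cueto (2024) prove inexpressibility for sum networks with saturating Pfaffian activations. We know of no earlier lower bound on the memory that softmax attention needs to simulate a sum classifier, without a restriction on precision or margin.

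Marcoccia (2026) uses a reference element in attention to recover cardinalities, and bounds the capacity of virtual nodes at finite precision by counting transcripts. Shirzad & Sutherland (2026) emphasize that shared memory is constant on a fixed graph, an observation that our proof also starts from. Yehudai et al. (2024) identify the inversion of $1/x$ as a bottleneck in one construction for counting with transformers. Theorem 1 applies to every network in our class, however it represents counts.

Several of our tools are borrowed. Logarithmic logits were used to counter the dilution of attention by Chiang & Cholak (2022). Multiplication of small numbers by a few smooth neurons appears in Lin et al. (2017), and refining a reciprocal by a geometric series is classical. Differentiating along the fibers of a transcript is in the spirit of Abelson (1980). The use of valency to control Taylor coefficients follows Roytwarf & Yomdin (1997).

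## 5 CONCLUSIONS

One memory node restores the information that averaging loses. For a fixed network of definition 1 to reproduce the two-hop majority, polynomial capacity is necessary, and any polynomial capacity suffices for any given rational sum classifier.

Our exponent $c$ is not explicit. The lower bound does not cover dot-product scores, normalization layers, diffusion edge weights, or the MemGCN design of MAD. The construction uses vanishing margins, and we make no claim that training finds it.

## A APPENDIX

### A.1 TOOLS

*Definable* means first-order definable, with real parameters, in the real field with the exponential function and restricted analytic functions. The complex exponential on $|\operatorname{Im}z|\le1$ is definable. A *definable family* is the collection of fibers of one definable set. This structure is o-minimal (van den Dries & Miller, 1994), which has the following consequences (van den Dries, 1998, chapters 3, 4 and 7).

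- **(F1)** The members of a definable family have a uniformly bounded finite number of connected components.
- **(F2)** Almost every point of the domain of a definable function has an open neighborhood on which the function is defined and $C^1$.
- **(F3)** A definable set with finite fibers over $\mathbb R^m$ has dimension at most $m$. Projections do not increase dimension. A definable subset of $\mathbb R^q$ of dimension less than $q$ has measure zero.

We also use Cartwright's theorem (Hayman, 1994, chapter 2).

- **(F4)** If $\sum_jc_jz^j$ is holomorphic on $|z|<1$ and takes no value more than $p$ times, then its modulus on $|z|\le1/2$ is at most $A_p\max_{j\le p}|c_j|$, where $A_p$ depends only on $p$.

The next lemma is a form of the quantitative cell decomposition of Basu (2010). We include a proof.

**Lemma 2.** *For every definable family $\mathcal F$ of subsets of $\mathbb R^m$, there are a definable family $\mathcal F'$ and a constant $C$ such that every Boolean combination of $J\ge2$ members of $\mathcal F$ is a union of at most $J^C$ members of $\mathcal F'$.*

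*Proof.* We use induction on $m$. The case $m=0$ is trivial. Let $S$ be a Boolean combination of $S_1,\dots,S_J$. For $x\in\mathbb R^{m-1}$, each fiber $(S_i)_x\subset\mathbb R$ has boundedly many boundary points by (F1). Listing these in order for each $i$ gives $O(J)$ partial functions of $x$ from a fixed definable family. Add the constants $\pm\infty$. Each fiber $S_x$ is a union of some values of these functions and some intervals between consecutive values.

For a pair $f,f'$ of the functions, consider those $x$ for which the interval $(f(x),f'(x))$ is defined and nonempty, is contained in or disjoint from each $(S_i)_x$, and lies in $S_x$. They form a Boolean combination of $O(J)$ members of a fixed family. By induction, they form a union of $J^{O(1)}$ members of another fixed family. Take the bands between $f$ and $f'$ over these members, and treat the graphs of the single functions in the same way. The resulting sets belong to a fixed family and have union $S$. □

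### A.2 PROOF OF THEOREM 1

All implicit constants depend only on the architecture and $W$. Since $K\ge e$, the notation $K^{O(1)}$ absorbs constant factors, powers of $M$, and factors $e^{O(R)}$.

Call a set *tame* if it is a Boolean combination of $K^{O(1)}$ members of a definable family that depends only on the architecture. Call a function tame if its graph is. By lemma 2, tameness is preserved by projections as well as by Boolean operations and products. Hence a fixed first-order formula with real parameters, applied to tame sets, defines a tame set. By lemma 2 and (F1), a tame set has $K^{O(1)}$ connected components.

**Step 1: the forest.** Let $k$ be a constant, to be chosen in step 3. For $a=(a_1,\dots,a_k)$, write $|a|=\sum_ia_i$. The tree $\mathcal T(a,b)$ has a white root with $k+1$ white children, called *hubs*. Hub $i\le k$ has $a_i$ red leaves, and the last hub has $b$ blue leaves. The correct label of the root is 1 exactly when $|a|>b$.

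For $n\ge2$, let $G_n$ be the disjoint union of these trees over all integer points $a\in[n,2n]^k$ and $b\in[1,2kn]$. It has $O(n^{k+2})$ nodes. We will show that correctness at the roots of $G_n$ implies

$$n\le K^{O(1)}.\tag{2}$$

Taking the largest $n$ for which $G_n$ has at most $N$ nodes then proves the theorem. Bounded values of $N$ are covered by $K\ge e$. In proving (2), we may assume that $n$ exceeds any specified fixed power of $K$.

Run the network on $G_n$ and *freeze* the resulting memory states $\mathbf m_j^{(l)}$. Heads form convex combinations, and each $\mathsf{COMBINE}^{(l)}$ is $O(1)$-Lipschitz with value $O(1)$ at zero. So all states have norm $O(R)$.

With the memory frozen, the leaf counts enter the computation only as multiplicities in equation 1. We may therefore let them be positive real numbers, and the states remain $O(R)$. Let $F(a,b)$ be the first coordinate of the final state of the root. This function is continuous.

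Fix a head and a layer, and omit the layer index. The score network has $O(1)$ activation patterns $s$. Each pattern is described by $O(1)$ affine inequalities, and on it $\beta(h,m)=P_s(h)+Q_s(m)$, with affine maps $P_s,Q_s$ whose coefficients are $O(1)$. The contribution of the memory to the denominator and the numerator of equation 1 is therefore

$$\frac\mu M\sum_je^{\beta(h,\mathbf m_j)}(1,\mathbf m_j)=\sum_se^{P_s(h)}C_s,\qquad C_s=\frac\mu M\sum_{j:\,(h,\mathbf m_j)\text{ has pattern }s}e^{Q_s(\mathbf m_j)}(1,\mathbf m_j).\tag{3}$$

The vectors $C_s$ have norm at most $K^{O(1)}$. As functions of $h$, they are constant on each of the $O(M^d)$ faces of an arrangement of $O(M)$ hyperplanes. Thus (3) is a tame function of $h$. By composition, $F$ is tame.

**Step 2: the messages of one hub.** The *history* of $(a,b)$ is the list of states of its root in layers $0,\dots,L-1$. Given any $\tau=(\tau^0,\dots,\tau^{L-1})\in\mathbb R^{Ld}$ and $\alpha>0$, run a hub with $\alpha$ red leaves as if the root had history $\tau$. Let $y^l$ be the state of the hub in layer $l$. Its contributions to the root form the vector

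$$g_\tau(\alpha)=\Big(e^{\beta(\tau^l,y^l)}(1,y^l)\Big)_{l,\beta},$$

where $0\le l<L$ and $\beta$ runs over the heads applied to the states of layer $l$.

If $\tau$ is the history of $(a,b)$, then

$$\sum_ig_\tau(a_i')=\sum_ig_\tau(a_i)\quad\Longrightarrow\quad F(a',b)=F(a,b).\tag{4}$$

Indeed, suppose the two roots agree through layer $l$. Then the hub states of both trees in layer $l$ are those computed from $\tau$. All numerators and denominators at the two roots coincide, so the roots agree in layer $l+1$.

The evaluation of $g_\tau(\alpha)$ involves $O(M)$ ReLU and ELU units, counting those in the scores against memory nodes. Call $\alpha\in[n,2n]$ a *breakpoint* of $\tau$ if, for one of these units, it is a boundary point of the set of positive leaf counts at which the unit's input is nonnegative. The set $B(\tau)$ of breakpoints is finite by (F1). The set $\{(\tau,\alpha):\alpha\in B(\tau)\}$ is a union of $O(M)$ tame sets built from the same family, so it is tame.

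**Lemma 3.** *There are an integer $p\ge1$, depending only on the architecture and not on $k$, and a radius $\rho\ge K^{-O(1)}$ with the following property. Suppose $n\ge4/\rho$, $\tau$ is a history, and $I\subset[n,2n]$ is a closed interval of positive length disjoint from $B(\tau)$. Then $g_\tau$ is analytic on $I$. Moreover, for every real vector $w$ and all $\alpha_0,\dots,\alpha_p\in I$ at pairwise distance at least $\sigma n>0$:*

*(i) if $\langle w,g_\tau'(\alpha_i)\rangle=0$ for all $i$, then $\langle w,g_\tau\rangle$ is constant on $I$;*

*(ii) $\displaystyle \sigma^p\le O(1)\Big(\max_i\big|\langle w,g_\tau'(\alpha_i)\rangle-1\big|+\frac1{n\rho}\Big)$.*

*Proof.* On $I$, every unit stays on one branch and the vectors $C_s$ in (3) are constant. Hence $\Psi(x)=g_\tau(1/x)$ is computed by a straight-line program of length $O(1)$, using real constants, addition, multiplication, exponentials and reciprocals. Its length does not depend on $M$ or $k$.

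The variable $x$ enters through the heads of the hub. With hub state $y$ and leaf state $z$, we write each such head as

$$\frac{e^{\beta(y,z)}z+xS_1}{e^{\beta(y,z)}+xS_0},$$

where $S_0\ge0$ and $S_1$ collect the terms of the hub itself, the root and the memory. Thus the program never divides by $x$.

Fix $x_0$ with $1/x_0\in I$. At $x_0$, all arguments of exponentials are $O(R)$. All constants and intermediate values have modulus at most $K^{O(1)}$, and all arguments of reciprocals are at least $K^{-O(1)}$. So for some $2\le\Lambda\le K^{O(1)}$, each operation is holomorphic and $\Lambda$-Lipschitz within complex distance $1/\Lambda$ of its arguments at $x_0$.

Let $m$ bound the length of the program and put $2\rho=\Lambda^{-m-1}$. By induction along the program, every intermediate value is holomorphic on $|x-x_0|<2\rho$ and stays within $1/\Lambda$ of its value at $x_0$. This disc contains $|x|<\rho$, because $x_0\le1/n<\rho$. On the latter disc, define

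$$u(x)=-x^2\langle w,\Psi'(x)\rangle-1 ,$$

with the bilinear pairing. Then

$$u(0)=-1,\qquad u(1/\alpha)=\langle w,g_\tau'(\alpha)\rangle-1\quad(\alpha\in I).$$

Every exponential in the program is evaluated in the strip $|\operatorname{Im}z|\le1$, and there are finitely many possible shapes of the program. So all the functions $u$ belong to one definable family, whose parameters are the constants of the program, $w$ and $\rho$. The fibers of a nonconstant holomorphic function are discrete. By (F1), there is a $p$ depending only on the architecture such that each $u$ is constant or takes no value more than $p$ times.

In (i), $u$ takes the value $-1$ at $p+1$ points. So $u\equiv-1$, which proves the claim.

Part (ii) is clear if $u\equiv-1$. Otherwise write $u(\rho z)=\sum_jc_jz^j$ and $c_*=\max_{j\le p}|c_j|$. By (F4) and Cauchy's estimate, $|c_j|\le A_p2^jc_*$ for all $j$. Put $\kappa=1/(n\rho)\le1/4$ and

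$$P(\zeta)=\sum_{j\le p}c_j\kappa^j\zeta^j .$$

Let $\|P\|$ be the largest modulus of a coefficient of $P$. Then $\|P\|\ge|c_0|=1$ and $\|P\|\ge\kappa^pc_*$. For $|\zeta|\le1$,

$$|u(\zeta/n)-P(\zeta)|\le A_pc_*\sum_{j>p}(2\kappa)^j=O(\kappa\|P\|).$$

The points $n/\alpha_i\in[1/2,1]$ are at pairwise distance at least $\sigma/4$. Lagrange interpolation at these points gives

$$\|P\|\le O(\sigma^{-p})\Big(\max_i|u(1/\alpha_i)|+\kappa\|P\|\Big).$$

Dividing by $\|P\|\ge1$ proves (ii). □

**Step 3: avoiding the breakpoints.** The root can move the breakpoints in response to its input. It has only $Ld$ real parameters with which to do so, and we use more intervals than that. Set

$$q=Ld+1,\qquad k=q(p+1).$$

**Lemma 4.** *There are intervals $I_1,\dots,I_q\subset[n,2n]$, with integer endpoints and a common length $\ell\ge nK^{-O(1)}$, such that for every $\tau\in\mathbb R^{Ld}$ some $I_j$ is disjoint from $B(\tau)$.*

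*Proof.* The set $Z=\bigcup_\tau B(\tau)^q\subset[n,2n]^q$ is tame. By (F3), it has dimension at most $Ld<q$, and so has measure zero. It suffices to find a box $I_1\times\dots\times I_q$ that misses $Z$. We use a standard grid count.

Take a cubical grid of mesh $n/(J+1)$, translated so that no vertex lies in $Z$. At least $J^q$ of its closed cubes lie in $[n,2n]^q$. For each cube meeting $Z$, choose a face of least dimension that meets $Z$, possibly the cube itself. This face has positive dimension, and its relative boundary misses $Z$. Its relative interior therefore contains a whole component of $Z\cap\Pi$, where $\Pi$ is its affine hull.

There are $O(J^{q-1})$ possible hulls $\Pi$, and each $Z\cap\Pi$ has $K^{O(1)}$ components. A face belongs to at most $2^q$ cubes. Hence at most $K^{O(1)}J^{q-1}$ cubes meet $Z$. For a suitable $J\le K^{O(1)}$, some cube in $[n,2n]^q$ misses $Z$. Since $n$ exceeds a large power of $K$, we can shrink this cube to one with integer vertices and at least half the side length. □

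Let $Q=I_1^{p+1}\times\dots\times I_q^{p+1}\subset\mathbb R^k$. The $p+1$ coordinates that range over $I_j$ form the *$j$th group*.

**Step 4: the slope of the decision boundary.** Correctness is known only at integer points. We transfer it to real points by an averaging argument of the kind used in Davenport's lattice point lemma. The tame set

$$U=\{a\in Q:\ F(a,|a|-1)>0\ge F(a,|a|)\}$$

contains every integer point of $Q$. On an axis-parallel segment across $Q$, the indicator of $U$ is constant on all but $K^{O(1)}$ of the $\ell$ closed unit subintervals. Its average over the segment thus differs from its average over their left endpoints by at most $K^{O(1)}/\ell$. Replace the continuous average by the discrete one in each of the $k$ coordinates in turn. For $a$ uniform in $Q$, this gives

$$\Pr[a\notin U]\le K^{O(1)}/\ell\le1/4 .$$

For $a\in U$, define

$$t(a)=\min\{b\in[\,|a|-1,|a|\,]:F(a,b)\le0\}.$$

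The minimum exists by continuity, and $t(a)>|a|-1$. Let $\phi(a)=t(a)-|a|$ on $U$, and let $\phi=0$ on $Q\setminus U$. Then $\phi$ is tame and takes values in $[-1,0]$.

On a segment in direction $i$, the set where $\partial_i\phi$ exists and is positive consists of $K^{O(1)}$ points and intervals. The same holds for the set where it is negative. On each such interval $\phi$ is monotone, so the integral of $|\partial_i\phi|$ over it is at most 1. Therefore

$$\mathbb E\sum_i|\partial_i\phi(a)|\le K^{O(1)}/\ell .$$

By Markov's inequality, the sum exceeds four times this bound with probability at most $1/4$. Also, some two coordinates of $a$ are closer than $\ell/(4k^2)$ with probability at most $1/4$. By (F2), we can thus fix a point $a$ in the interior of $U$ near which $t$ is $C^1$, and for which

$$|\partial_it(a)-1|\le K^{O(1)}/n,\qquad |a_i-a_{i'}|\ge nK^{-O(1)}\qquad\text{for all }i\ne i'.\tag{5}$$

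**Step 5: conclusion.** Let $b=t(a)$, and let $\tau$ be the history of $(a,b)$. By lemma 4, some $I_j$ misses $B(\tau)$. Let $\mathcal C$ be the $j$th group, and consider points $a'$ near $a$ that differ from $a$ only in $\mathcal C$. Put

$$\Phi(a')=\sum_{i\in\mathcal C}\big(g_\tau(a_i')-g_\tau(a_i)\big),\qquad \mathcal V=\operatorname{span}\{g_\tau'(a_i):i\in\mathcal C\}.$$

By lemma 3(i), $\langle w,g_\tau\rangle$ is constant on $I_j$ for every $w\perp\mathcal V$. So $\Phi$ takes values in $\mathcal V$. Its derivative at $a$ maps onto $\mathcal V$ by definition.

Suppose $\Phi(a')=0$. By (4), $F(a',b)=F(a,b)\le0$. For $a'$ close to $a$, we have $a'\in U$ and $b>|a'|-1$. If $b\le|a'|$, then $t(a')\le b$ by minimality. If $b>|a'|$, then $t(a')\le|a'|<b$. Hence $a$ is a local maximum of $t$ under the regular constraint $\Phi=0$. The Lagrange multiplier rule gives a vector $w$ with

$$\partial_it(a)=\langle w,g_\tau'(a_i)\rangle\qquad(i\in\mathcal C).$$

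Apply lemma 3(ii) to the $p+1$ points $a_i$, $i\in\mathcal C$. By (5) and $\rho\ge K^{-O(1)}$, it yields $K^{-O(1)}\le K^{O(1)}/n$. This is (2), and theorem 1 follows. □

### A.3 PROOFS FOR THE CONSTRUCTION

Here implicit constants may depend on $\varepsilon,\mu,r$ and the simulated classifier. They do not depend on $N$, the budget or the graph. Put $\theta=N^{-r}$ and $x_v=1/D_v$, and write $y\approx z$ for $y=z(1+O(\theta))$. For large $N$, we have $1/(2N)\le x_v\le1/(1+\mu)$. We use three devices.

**Static memory** The memory embeddings occupy reserved coordinates, which are zero on $V$ and are copied unchanged by every layer. One of them is a flag $\chi$, equal to 1 on memory nodes. All other coordinates are *working* coordinates. At the end of each layer, we reset them to zero on memory nodes by

$$y\mapsto\operatorname{ReLU}(y-C\chi)-\operatorname{ReLU}(-y-C\chi),$$

where $C$ bounds the working values of that layer. Only one reserved coordinate will ever exceed 1 in modulus, and it is used only inside a score. So $C$ can be chosen independently of $N$.

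**Uniform heads** On a working coordinate $y$, a head with $\beta=0$ returns $x_v\sum_{u\in\mathcal N_v\cup\{v\}}y_u$ at $v\in V$. On a number $\sigma\in[0,1]$ stored by all memory nodes, it returns $\mu\sigma x_v$. Thus in the first layer, $v$ can read $\sigma x_v$ for any fixed number of stored values $\sigma$, which may depend on $N$. In particular, it can read $x_v$.

**Products** For $z\le1$, we have $e^z=e\,(\operatorname{ELU}(z-1)+1)$. So for $|y|,|z|\le1/2$, three ELU units compute

$$y\odot z=e^{y+z}-e^y-e^z+1=(e^y-1)(e^z-1).$$

If $y,z=O(\theta)$, then $y\odot z\approx yz$. Longer products are evaluated from left to right.

*Proof of lemma 1.* It suffices to compute, within two layers, a number $z_v\approx\gamma D_v$, where $0<\gamma\le\theta/N$ does not depend on the graph or on $v$. We then store $\gamma$ and $\gamma^2$ in the memory, and finish the second layer with

$$\widehat D_v=z_v\odot z_v\odot(\gamma x_v),\qquad\widehat\Gamma_v=z_v\odot(\gamma^2x_v),\qquad\Gamma=\gamma^3 .$$

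Every admissible budget falls under at least one of the following two cases.

*Case A: $e^{R_0}\ge N^{\varepsilon/2}$.* Let $\Lambda=N^{r+2}$. Use one memory node, storing $(\varepsilon/2)\ln N$ in one coordinate and $1/\Lambda$ in another. Let the score be the LeakyReLU of $2(r+2)/\varepsilon$ times the sender's value in the former coordinate. Then $e^\beta$ equals $\Lambda$ for the memory node and 1 for nodes of $V$. The attention average of $1-\chi$ plus the latter coordinate is

$$z_v^A=\frac{D_v}{\mu\Lambda+|\mathcal N_v|+1}\approx\gamma D_v,\qquad\gamma=\frac1{\mu\Lambda}.$$

For large $N$, we have $\gamma\le\theta/N$ and $0\le z_v^A\le x_v$.

*Case B: $M_0\ge N^{\varepsilon/2}$.* Put $\eta=N^{-\varepsilon/4}$ and $J=\lceil4r/\varepsilon\rceil$, so that $\eta^J\le\theta$. Define knots

$$\xi_i=\frac{(1+\eta)^{1-i}}{1+\mu}\qquad(0\le i<M),$$

where $M$ is least with $\xi_{M-2}\le1/(2N)$. For large $N$, all knots lie in $(0,1]$ and $M=O(\eta^{-1}\ln N)\le M_0$. Every $x_v$ lies in $[\xi_{M-2},\xi_1]$. Memory node $i$ stores $\xi_i$ and a coefficient $c_i$.

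In the second layer, use the score $\operatorname{LeakyReLU}(x_v-\xi)$, where $\xi$ is the sender's knot coordinate, which is zero on $V$. Let $\alpha\in(0,1)$ be the negative slope, and put $E(z)=\max(e^z,e^{\alpha z})$. On the coefficient coordinate, this head returns $y_v=P(x_v)/Z(x_v)$, where

$$P(x)=\frac\mu M\sum_ic_iE(x-\xi_i),\qquad Z(x)=\Big(\frac1x-\mu\Big)e^x+\frac\mu M\sum_iE(x-\xi_i).$$

With $\omega(x)=e^{(1-\alpha)x}$, we have

$$e^{-\alpha x}E(x-\xi_i)=e^{-\xi_i}\max\{\omega(x),\omega(\xi_i)\}.$$

Consider a compactly supported, continuous, piecewise affine function of $\omega$, with slope jumps $b_i$ at the knots $\omega_i=\omega(\xi_i)$. It equals $\sum_ib_i\max\{\omega,\omega_i\}$, because compact support forces $\sum_ib_i=\sum_ib_i\omega_i=0$. For any $\delta>0$, we can therefore choose the $c_i$ so that $e^{-\alpha x}P(x)$ is affine in $\omega(x)$ between knots, vanishes at $\xi_0$ and $\xi_{M-1}$, and agrees at all other knots with

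$$\delta\,e^{-\alpha x}Z(x)\,x^{-J}.\tag{6}$$

The $c_i$ are proportional to $\delta$. Choose $\delta\le\theta N^{-J}$ so small that all $|c_i|\le1$. The memory then has $R=1$.

On $(0,\xi_1]$, the logarithm of (6) is an $O(1)$-Lipschitz function of $\ln x$. Indeed, each $\ln E(x-\xi_i)$ is 1-Lipschitz in $x$, and the derivative of $\ln(1/x-\mu)$ with respect to $\ln x$ has modulus $1/(1-\mu x)\le1+\mu$. So (6) varies by a factor $1+O(\eta)$ between consecutive knots. The interpolant lies between its endpoint values, and hence

$$y_v=\delta x_v^{-J}(1+\nu),\qquad|\nu|=O(\eta).$$

It remains to improve the accuracy. Node $v$ reads $a=\delta x_v$ and $b=\delta^{J+2}x_v$ from the memory. Since $a^{J+1}y_v=b(1+\nu)$,

$$y_v\sum_{i=0}^{J-1}\big(b-a^{J+1}y_v\big)^i\,b^{J-1-i}=\gamma D_v\big(1-(-\nu)^J\big),\qquad\gamma=\delta^{1+(J+2)(J-1)}.\tag{7}$$

Let $z_v^B$ be the left side of (7) evaluated with $\odot$, omitting factors with exponent zero. All factors are $O(\theta)$. The bracket is computed as $-b(\nu+O(\theta))$, and each further product adds a relative error $O(\theta)$. Each of the $J$ terms thus has absolute error $O(\theta\gamma D_v)$. Since $|\nu|^J=O(\theta)$, we obtain $z_v^B\approx\gamma D_v$. Also $\gamma\le\delta\le\theta/N$.

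*One network for both cases.* The network runs both computations and sets $z_v=\min(z_v^A,\sigma x_v)+z_v^B$. The stored value $\sigma$ is 1 in case A and 0 in case B, and the memory coordinates of the unused case are zero. In case A, this gives $y_v=0$, so $z_v^B=0$ and $z_v=z_v^A$. In case B, we have $z_v^A\ge0$, so $z_v=z_v^B$. □

*Proof of theorem 2.* Apply lemma 1 with $r=T+1$. The states of the sum classifier satisfy $\|s_v^{(t)}\|=O(N^t)$. We show by induction that after layer $t+2$, node $v$ can hold

$$\iota_v^{(t)}\approx\Gamma^{t+1},\qquad\hat s_v^{(t)}=\Gamma^{t+1}\big(s_v^{(t)}+O(N^t\theta)\big),\tag{8}$$

together with $\widehat D_v$ and $\widehat\Gamma_v$. For $t=0$, take $\iota_v^{(0)}=\widehat\Gamma_v$ and the coordinatewise minimum $\hat s_v^{(0)}=\min(\widehat\Gamma_v,X_v)$.

For the inductive step, a uniform head gives $\bar s_v=x_v\sum_{u\in\mathcal N_v\cup\{v\}}\hat s_u^{(t)}$. Since $\Gamma\le\theta/N$, all factors in the following products are $O(\theta)$. Hence

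$$\begin{aligned}\hat s_v^{(t)}\odot\widehat\Gamma_v&=\Gamma^{t+2}\big(s_v^{(t)}+O(N^t\theta)\big),\\ \bar s_v\odot\widehat D_v-\hat s_v^{(t)}\odot\widehat\Gamma_v&=\Gamma^{t+2}\Big(\sum_{u\in\mathcal N_v}s_u^{(t)}+O(N^{t+1}\theta)\Big),\\ \iota_v^{(t+1)}:=\iota_v^{(t)}\odot\widehat\Gamma_v&\approx\Gamma^{t+2}.\end{aligned}$$

Let $\bar f_t$ be obtained from $f_t$ by multiplying every bias by a new third input. This ReLU network is Lipschitz and positively homogeneous, and $\bar f_t(\cdot,\cdot,1)=f_t$. Applying it to the three quantities above gives $\hat s_v^{(t+1)}$ as in (8).

The classifier uses only sums, ReLU and finitely many rational parameters. So there is a positive integer $q_0$ such that all its outputs, on all graphs, lie in $q_0^{-1}\mathbb Z$. Let the last layer output

$$\big(\hat s_v^{(T)}\big)_1-\frac{\iota_v^{(T)}}{2q_0}=\Gamma^{T+1}\Big(\big(s_v^{(T)}\big)_1-\frac1{2q_0}+O(1/N)\Big).$$

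For large $N$, this is positive exactly when $(s_v^{(T)})_1>0$. □

*Proof of corollary 1.* Theorem 1, with $W$ at least $\mu$ and at least the modulus of every parameter of the fixed network, shows that (i) implies (iii). Theorem 2 shows that (iii) implies (ii). The two-hop majority is a rational sum classifier, so (ii) implies (i). □
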